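# Generic Identification of "Causes of Effects" in Arbitrary Discrete Causal Diagrams using Dependent Covariates with Bounded-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation depend on joint distributions of potential outcomes, which even randomized experiments leave undetermined. Proxy methods recover them from covariates that satisfy prescribed conditional independences. We replace these independences by two restrictions. The log-odds of the response types contain interactions among at most $d$ covariates at a time, and only boundedly many covariates modify the unmeasured confounding. The distribution of the covariates and the treatment needs only full support.

We consider any acyclic diagram with finite-valued treatments, mediators and outcomes. Given enough covariates, observational data identify the entire counterfactual distribution at almost every parameter value. For one outcome with $N$ response types, $O(d+\log N)$ binary covariates suffice, and this order is optimal. With $O(Nd)$ covariates, identification holds for every choice of the interactions and almost every choice of the intercepts and main effects. We also give a rank condition, for any finite regression design, under which generic identification holds and maximum likelihood estimation is generically regular.

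## 1 INTRODUCTION

Structural causal models (Pearl, 2009) address two kinds of question. Questions about "effects of causes" ask what an intervention will do. Questions about "causes of effects" ask whether an outcome that occurred was due to a given event. The latter are answered by probabilities of causation (PCs), which involve potential outcomes that are never observed together.

Tian and Pearl (2000) derived sharp bounds on PCs. Covariates and mediators can narrow them (Dawid et al., 2022; Mueller et al., 2022; Shu et al., 2026), but a point value requires further assumptions. One such assumption is monotonicity (Tian and Pearl, 2000; Hashimoto et al., 2026).

Another is conditional independence given potential outcomes. Shingaki and Kuroki (2021) used two proxy covariates that are conditionally independent given the response type. Wu and Mao (2025) and Shahn and Madigan (2025) used a variable that is independent of one potential outcome given the other. Shahn and Madigan also argued that this independence can seldom hold exactly.

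Our starting point is Shingaki and Kuroki (2024). For dichotomous variables $X\to S\to Y$, they allowed two proxies to be associated and to have only two or three categories. Their argument still requires two specified conditional independences and is tied to one diagram. This leaves open whether dependent covariates with few categories can identify PCs when no such independence is available.

In this paper, we show that they can. We assume that the log-odds of the response types have interactions of order at most $d$, and that at most $a$ covariates modify the confounding. The analyst need not know which covariates these are. Our results have the following properties.

(1) They cover every acyclic diagram with finite-valued treatments, mediators and outcomes, and they identify all counterfactual probabilities at almost every parameter value. The covariates and the treatment may have any joint distribution with full support.

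(2) The required number of binary covariates is linear in $d$ and logarithmic in the number of response types. For one outcome this order is optimal. For dichotomous $X\to S\to Y$, it is enough to have $2a+8(d+2)$ covariates.

(3) With $2a+O(Nd)$ covariates for each mediator and outcome, where $N$ is the number of joint response types, only the intercepts and main effects need to be generic. The interactions may then be absent, sparse or dense, and the covariates may be continuous.

Related results for latent class models use Kruskal's (1977) theorem and need conditionally independent blocks of variables (Allman et al., 2009; Bowers and Culpepper, 2022), or establish local identifiability (Miao et al., 2023). Our problem has two further difficulties. Only ratios of mixtures are informative, because the covariate distribution is unrestricted. Moreover, identification up to relabeling is insufficient, because the labels are the counterfactuals. Logistic models for response types are familiar from principal stratification, where they are usually combined with monotonicity or a fixed sensitivity parameter (Ding and Lu, 2017). We use neither.

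Our proofs draw on several earlier ideas. Tangent spaces were used to prove generic uniqueness by Chiantini and Ottaviani (2012), among others. Bounding Jacobian ranks through degenerate limits and Hamming balls follows Draisma (2008) and Cueto et al. (2010). Linear independence of exponentials was applied to logistic mixtures with continuous covariates by Jiang and Tanner (1999).

## 2 PRELIMINARIES

Let $X$ be a finite-valued treatment, possibly a vector, and let $Z=(Z_1,\dots,Z_K)$ be pretreatment covariates. Let $V=(V_1,\dots,V_J)$ list the mediators and outcomes in causal order. Each $V_j$ has finitely many values, and at least two. Its *parents* are its direct causes among $X,V_1,\dots,V_{j-1}$. In addition, $Z$ and unmeasured variables may affect $X$ and every $V_j$.

The *response type* $U_j$ is the function that gives a subject's value of $V_j$ for each configuration of its parents. Let $\mathcal U_j$ be the set of all such functions, and put

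$$n_j=|\mathcal U_j|,\qquad U=(U_1,\dots,U_J),\qquad \mathcal U=\prod_j\mathcal U_j,\qquad N=|\mathcal U|.$$

For dichotomous $X\to Y$, the four types are the never-taker, complier, defier and always-taker.

Every counterfactual under interventions on $X$ and $V$ is a function of $(X,U)$. Hence $p(u\mid x,z)$ and $p(x,z)$ determine all causal risks, all path-specific effects, and

$$\mathrm{PN}=p(Y_{x_0}=y_0\mid x_1,y_1),\quad \mathrm{PS}=p(Y_{x_1}=y_1\mid x_0,y_0),\quad \mathrm{PNS}=p(Y_{x_0}=y_0,Y_{x_1}=y_1).$$

The types that produce $V=v$ under $X=x$ form the *cell*

$$C(x,v)=\prod_j C_j(x,v),\qquad C_j(x,v)=\{\tau\in\mathcal U_j:\tau(\mathrm{pa}_j(x,v))=v_j\}.$$

By consistency, the *observed law* is

$$p(v\mid x,z)=\sum_{u\in C(x,v)}p(u\mid x,z).\tag{1}$$

A law $p(u\mid x,z)$ is *identifiable* in a model if no other law in the model has the same observed law. "Almost every" refers to Lebesgue measure.

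A function of $z$ has *order at most* $d$ if it is a sum of functions of at most $d$ covariates each. The order of a product is at most the sum of the orders.

## 3 PROBLEM SETTING

Let $\mathcal R$ be $\mathbb R^{\mathcal U}$ modulo constant vectors. An *array* $\theta$ assigns a vector $\theta(x,z)\in\mathcal R$ to each $(x,z)$ and defines

$$p_\theta(u\mid x,z)\propto\exp\theta_u(x,z).$$

Every positive law has exactly one such representation.

For $d\ge1$ and $a\ge0$, the model $\mathcal M(d,a)$ consists of the arrays

$$\theta_u(x,z)=\sum_{j=1}^J f_j(u_j,z)+g(u,x,z_A).\tag{2}$$

Here each $f_j(\tau,\cdot)$ has order at most $d$, $A$ is any set of at most $a$ covariates, and $g$ is unrestricted. The function $g$ represents unmeasured confounding among $X,V_1,\dots,V_J$, which can be arbitrarily strong. No model is imposed on $p(x,z)$.

Proxy assumptions lead to special cases of (2). For example, the factorization in Table 1 of Shingaki and Kuroki (2024) gives

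$$p(u_S,u_Y\mid x,z,w)\propto p(z\mid u_Y,w)\,p(u_S,u_Y,x,w),$$

which belongs to $\mathcal M(2,1)$ with $A=\{W\}$.

More generally, consider a positive discrete law that is Markov with respect to an undirected graph on $X$, the $U_j$ and the covariates. Suppose that each clique containing some $U_j$ has at most $d$ covariates. Suppose also that at most $a$ covariates lie in cliques containing two of $X,U_1,\dots,U_J$. Then (2) holds by the Hammersley–Clifford theorem. However, (2) does not imply any conditional independence, even for $d=1$.

We first study a general regression design on a finite set $\mathcal Z$ of covariate values. Let $Q$ be a linear space of functions on $\mathcal Z$ that contains the constants and has dimension at least two. Let $\Theta$ be any linear space of arrays that contains every array $\sum_jf_j(u_j,z)$ with $f_j(\tau,\cdot)\in Q$. The score of the observed law in the direction of an array $\delta$ is

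$$(T_\theta\delta)(v,x,z)=E_\theta[\delta_U(x,z)\mid v,x,z]-E_\theta[\delta_U(x,z)\mid x,z].\tag{3}$$

The operator $T_\theta$ acts separately at each $(x,z)$, so $T_\theta(q\delta)=q\,T_\theta\delta$ for every function $q(z)$. We call $m\in\mathcal R$ *separable* if $m_u=\sum_jm_j(u_j)$ for some functions $m_j$.

## 4 IDENTIFICATION

Our first result derives global uniqueness from one rank computation.

**Theorem 1.** *Almost every $\theta\in\Theta$ is identifiable, among the laws given by $\Theta$ and their limits, if the following conditions hold.*

**Condition 1.** *$p(x,z)>0$ for all $x$ and all $z\in\mathcal Z$.*

**Condition 2.** *For at least one $\theta\in\Theta$, the only linear maps $\Lambda:Q\to\Theta$ satisfying*

$$T_\theta\Lambda(q)=q\,T_\theta\Lambda(1)\qquad\text{for all }q\in Q\tag{4}$$

*are $\Lambda(q)=qm$, where $m\in\mathcal R$ is separable.*

Supplementary Material A.2 contains the proof. Equation (4) is a finite linear system in $\Lambda$. Condition 2 states that its solution space has dimension $\sum_j(n_j-1)$. It can be checked at a randomly drawn $\theta$, without outcome data.

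We next verify Condition 2 for every diagram. Define

$$b(n,d)=\min\bigl\{(d+2)n,\ \max(32d+34,\ 2\lceil64\ln n\rceil)\bigr\}=O(d+\log n).$$

**Theorem 2.** *For each $A$, almost every array (2) is identifiable, among the laws in $\mathcal M(d,a)$ and their limits, if the following conditions hold.*

**Condition 3.** *Each covariate has finitely many values, and at least two. Every combination $(x,z)$ has positive probability.*

**Condition 4.** *$K\ge 2a+\sum_{j=1}^J b(n_j,d)$.*

*Conversely, suppose that $J=1$, that $X$ has at least two values and is the parent of $V_1$, and that the covariates are binary. If $K\le d$ or $K<\frac14\log_2N$, then almost no array (2) is identifiable.*

Supplementary Material A.3 contains the proof. For dichotomous variables, Condition 4 requires $2a+4(d+2)$ covariates for $X\to Y$ and $2a+8(d+2)$ for $X\to S\to Y$. If $X$ also affects $Y$ directly, $2a+20(d+2)$ covariates suffice.

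Sparse interaction patterns form a null set, so Theorem 2 does not cover them. The next theorem allows every pattern.

**Theorem 3.** *Suppose that the following conditions hold.*

**Condition 5.** *The covariates are real-valued. Given each $x$, their support is the same product of sets, each with at least two points. All functions in (2) are required to be continuous on this support.*

**Condition 6.** *$B_1,\dots,B_J$ are disjoint sets of covariates with $|B_j|\ge 2a+b(n_j,3Nd)$.*

*Then, for every $\theta^0\in\mathcal M(d,a)$ and almost every $(\alpha,\beta)$, the array*

$$\theta_u(x,z)=\theta^0_u(x,z)+\alpha_u+\sum_{j=1}^J\sum_{i\in B_j}\beta_i(u_j)\,z_i\tag{5}$$

*is identifiable in $\mathcal M(d,a)$.*

Supplementary Material A.4 contains the proof. The competing laws range over all of $\mathcal M(d,a)$, so neither $\theta^0$ nor the sets $B_j$ need to be known. With continuous covariates, this is an infinite-dimensional model.

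In the simplest setting, genericity can be replaced by a condition on the observed law. Some types may then be absent, so the result applies whether or not monotonicity holds.

**Theorem 4.** *Let $X$ and $Y$ be dichotomous, let $K\ge14$, and assume Condition 3. Consider the laws $p(u\mid x,z)\propto\gamma_u\exp f(u,z)$, where $\gamma_u\ge0$ and each $f(u,\cdot)$ has order at most one. Such a law is identifiable in this class if the following condition holds.*

**Condition 7.** *$0<p(y_1\mid x,z)<1$ everywhere. Whenever twelve covariates are fixed at any values, at least one of the two functions $\operatorname{logit}p(y_1\mid x,\cdot)$ is not additive in the remaining covariates.*

Supplementary Material A.5 contains the proof.

## 5 NUMERICAL EXAMPLE

Let $X$ be randomized, and let $Z_1,\dots,Z_{14}$ be independent and uniform on $\{0,1\}$. Put $s=\sum_iz_i$ and $t=2^{s-7}$. Let the probabilities of the never-taker, complier, defier and always-taker be $(2,t,1,1)/(4+t)$.

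Monotonicity fails. Moreover, $p(z\mid u)$ is a strictly log-concave function of $s$, and this property persists when a covariate is fixed or summed out. Hence no two covariates are independent given $U$ and any set of the others.

The observed function $\operatorname{logit}p(y_1\mid x_1,z)=\log\{(1+t)/3\}$ is strictly convex in $s$, so it is not additive in any two covariates. Theorem 4 therefore applies. Table 1 gives exact values.

**Table 1:** Covariate-specific PNS.

| $s$ | $p(y_1\mid x_0,z)$ | $p(y_1\mid x_1,z)$ | Tian–Pearl bounds | Identified PNS |
|---|---|---|---|---|
| 5 | 8/17 | 5/17 | [0, 5/17] | 1/17 |
| 7 | 2/5 | 2/5 | [0, 2/5] | 1/5 |
| 9 | 1/4 | 5/8 | [3/8, 5/8] | 1/2 |

At $s=7$, the average effect is zero and the bounds allow that nobody is affected. Under the model, the observed law shows that one fifth of these subjects benefit and one fifth are harmed.

## 6 DISCUSSION

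We have shown that bounded interaction order can take the place of conditional independence in identifying causes of effects. One argument covers multiple treatments, mediators and direct effects under unmeasured confounding.

Neither restriction in (2) can simply be dropped. The converse in Theorem 2 shows that identification fails when $d\ge K$. If $g$ may involve all covariates, the types within a cell can be permuted without changing (1). An exceptional set is also unavoidable, because covariates unrelated to $U$ carry no information about it.

Like the proxy assumptions, (2) concerns unobservable response types, so data can refute it but cannot confirm it. Our theorems need more covariates than those of Shingaki and Kuroki (2024) and do not imply their two-covariate result. Supplementary Material B establishes regular estimation, but the variance may be large near the exceptional set. Finite-sample guarantees remain open, as does the optimal number of covariates in Theorem 3.

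# Supplementary Material

## A PROOFS OF THEOREMS

Let $1_{j\tau}\in\mathcal R$ be the indicator of $\{u_j=\tau\}$. For $\xi=(\xi_{j\tau})$, write $\langle\xi\rangle=\sum_{j,\tau}\xi_{j\tau}1_{j\tau}$. Let $\partial_{j\tau,q}$ denote differentiation with respect to $\theta$ in the direction of the array $q(z)1_{j\tau}$.

A permutation $\sigma$ of $\mathcal U$ acts on $\mathcal R$ by $(\sigma\theta)_u=\theta_{\sigma(u)}$. It is *$x$-admissible* if it maps each cell $C(x,v)$ onto itself. An array $\delta$ has order at most $D$ if every $\delta_u(x,\cdot)-\delta_{u'}(x,\cdot)$ does.

The finite-dimensional models below are described by polynomials and exponentials, so they are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use two standard consequences (van den Dries and Miller, 1994; van den Dries, 1998).

**(F1)** If a definable relation has a solution $\theta'$ for each $\theta$ in a set of positive measure, then it has a solution depending analytically on $\theta$ in some open ball.

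**(F2)** Definable maps do not increase dimension. A nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

### A.1 Three Lemmas

The first lemma concerns a single covariate value.

**Lemma 1.** *Fix $x$ and $\theta\in\mathcal R$, and let $\Psi(\xi)\in\mathcal R$ be polynomial in $\xi$. Suppose that $\Psi(\xi)$ and $\theta+\langle\xi\rangle$ give the same probability to every cell $C(x,v)$ for all $\xi$ near zero. Then $\Psi(\xi)=\sigma(\theta+\langle\xi\rangle)$ for a fixed $x$-admissible permutation $\sigma$.*

*Proof.* Choose representatives in $\mathbb R^{\mathcal U}$ and put

$$P_v=\sum_{u\in C(x,v)}e^{\theta_u+\langle\xi\rangle_u},\qquad P'_v=\sum_{u\in C(x,v)}e^{\Psi_u(\xi)}.$$

By analyticity, $P_vP'_w=P'_vP_w$ for all $v,w$ and all $\xi$. Write each summand as a *term* $ce^{h}$, where $c>0$ and $h$ is a polynomial with $h(0)=0$, and merge terms with equal exponents. Exponentials of distinct such polynomials are linearly independent, as one sees by comparing their growth on a generic line through zero. The identities therefore hold term by term.

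Let $E$ be the span of all exponents and all coordinates $\xi_{j\tau}$. For any two distinct exponents $h,h'$ in the same sum, take the hyperplane $\{\lambda\in E^*:\lambda(h)=\lambda(h')\}$. These hyperplanes divide $E^*$ into open chambers. On each chamber, each sum has a unique *leading term*, whose exponent maximizes $\lambda$. Leading terms multiply, so on each chamber the ratio

$$L=\operatorname{lead}(P'_v)/\operatorname{lead}(P_v)\tag{A.1}$$

does not depend on $v$.

*Step 1: for each hyperplane $H$, there is a $w$ such that $\operatorname{lead}(P_w)$ never changes across $H$.* The leading type of $P_v$ maximizes $\lambda(\xi_{j\tau})$ over $\tau\in C_j(x,v)$, separately for each $j$. If it changes across $H$, then

$$H=\{\lambda:\lambda(\xi_{j\tau})=\lambda(\xi_{j\tau'})\}$$

for some $j$ and distinct $\tau,\tau'\in C_j(x,v)$. The hyperplane determines $j$ and $\{\tau,\tau'\}$. Choose $w$ with $w_l=v_l$ for $l<j$ and $w_j\ne v_j$. Then $\tau,\tau'\notin C_j(x,w)$, so this $w$ has the required property. If no leading term $\operatorname{lead}(P_v)$ changes across $H$, any $w$ will do.

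*Step 2: if $\operatorname{lead}(P_v)$ changes between adjacent chambers, so does $\operatorname{lead}(P'_v)$.* Suppose that we cross $H=\{\lambda(\nu)=0\}$ in the direction of increasing $\lambda(\nu)$. The leading exponent of each sum $P$ changes by $t(P)\nu$ for some $t(P)\ge0$. With $w$ from Step 1, (A.1) gives

$$t(P'_v)-t(P_v)=t(P'_w)-t(P_w)=t(P'_w)\ge0.$$

*Step 3: counting terms.* The region where a given term of $P'_v$ leads is convex, so its chambers are connected through adjacent chambers. By Step 2, $\operatorname{lead}(P_v)$ is a function of $\operatorname{lead}(P'_v)$.

The values $\lambda(\xi_{j\tau})$ can be chosen freely, so each of the $|C(x,v)|$ terms of $P_v$ leads somewhere. The sum $P'_v$ has at most that many terms. Hence every term of $P'_v$ leads somewhere, and the two leading terms determine each other.

Across any $H$, both leading terms for the $w$ of Step 1 therefore stay fixed. Thus $L$ is the same on all chambers, and $P'_v=LP_v$ for every $v$. Matching the terms gives $\sigma$. □

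The second lemma removes the ambiguity of labels.

**Lemma 2.** *For each $x$, let $\sigma_x$ be $x$-admissible. Suppose that every $\sigma_x1_{j\tau}$ is separable and does not depend on $x$. Then every $\sigma_x$ is the identity.*

*Proof.* Nonconstant zero-one vectors that agree modulo constants are equal. Hence all the $\sigma_x$ equal one permutation $\sigma$.

A separable function that depends on two coordinates takes at least three values. Each event $\{u:\sigma(u)_l=\tau\}$ therefore depends on a single coordinate. For fixed $l$, these events are nonempty and disjoint, so they depend on the same coordinate $j(l)$. Thus $\sigma(u)_l=\phi_l(u_{j(l)})$ for some maps $\phi_l$. Since $\sigma$ is injective, $l\mapsto j(l)$ is a permutation.

The types $u$ and $\sigma(u)$ produce the same $v$ under every $x$. Hence

$$u_l(\pi)=\phi_l(u_{j(l)})(\pi),$$

where $\pi$ is the parent configuration of $V_l$ produced by $x,u_1,\dots,u_{l-1}$.

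Suppose inductively that $j(l')=l'$ for $l'<l$. If $j(l)>l$, changing $u_l$ alone can change the left side but not the right. Thus $j(l)=l$. Every configuration $\pi$ arises from some $x$ and constant earlier response functions, so $\phi_l$ is the identity. □

The third lemma supplies the rank conditions.

**Lemma 3.** *Let $\mathcal Z$ be a finite product of sets with at least two points each. Let $B_1,\dots,B_J$ be disjoint sets of covariates with $|B_j|\ge b(n_j,D)$. There is an array $s=\sum_js_j(u_j,z_{B_j})$ of order one such that, for every array $\theta^0$, the operator $T=\lim_{t\to\infty}T_{\theta^0+ts}$ has the following properties.*

(i) *$T$ is injective on arrays of order at most $D$.*

(ii) *Let $\Lambda$ map functions of order at most $D$ linearly to arrays of order at most $D$. If $T\Lambda(q)=q\,T\Lambda(1)$ for all $q$, then $\Lambda(q)(x,z)=q(z)m_x$ for some vectors $m_x\in\mathcal R$.*

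*Proof.* A *ball* means a Hamming ball of radius $D+1$. We first construct $s_j$ such that any $\tau,\tau'\in\mathcal U_j$, possibly equal, both score strictly higher than all other types throughout some ball. Code each covariate by a nonconstant two-valued function. There are two constructions, one for each term in the definition of $b$.

In the first, give each type its own $D+2$ covariates, coded by zero and one, and let its score be their sum. Center the ball at a point with ones exactly on the covariates of $\tau$ and $\tau'$. The gap there is $D+2$, and each changed covariate reduces it by at most one.

In the second, put $L=\max(16D+17,\lceil64\ln n_j\rceil)$. Choose $c_\tau\in\{\pm1\}^L$ with $|c_\tau\cdot c_{\tau'}|\le L/4$ for $\tau\ne\tau'$. By Hoeffding's inequality, a random choice fails with probability at most $n_j(n_j-1)e^{-L/32}<1$. Take two blocks $z^{(1)},z^{(2)}$ of $L$ covariates, coded by $\pm1$, and put

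$$s_j(\tau,z)=c_\tau\cdot(z^{(1)}+z^{(2)}).$$

At $(c_\tau,c_{\tau'})$, the two chosen types score at least $3L/4$ and the others at most $L/2$. The gap exceeds $4(D+1)$, and each changed covariate reduces it by at most four.

The limit $T$ exists because all conditional probabilities in (3) converge. Fix $x$, and join $u$ and $u'$ if they differ in one coordinate and lie in different cells. This graph is connected. Indeed, suppose that two types differ only in coordinate $j$ and share a cell. Then both are joined to a type that differs from them only in that coordinate and gives another value of $V_j$.

Consider an edge $u\in C(x,v)$, $u'\in C(x,v')$, with $u_j\ne u'_j$. Choose a ball on which $u_j,u'_j$ are the two highest-scoring types in $\mathcal U_j$, and $u_l$ is the highest in $\mathcal U_l$ for $l\ne j$. We have $u'_j\notin C_j(x,v)$ and $u_j\notin C_j(x,v')$. Thus $u$ and $u'$ uniquely maximize $s$ within their cells, and on this ball

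$$(T\delta)(v,x,z)-(T\delta)(v',x,z)=\delta_u(x,z)-\delta_{u'}(x,z).\tag{A.2}$$

A function of order at most $D$ is determined by its values on a ball, as follows by expanding it in products of indicators of noncentral values. Together with (A.2) and connectedness, this proves (i).

For (ii), put $h=\Lambda(1)_u-\Lambda(1)_{u'}$ at the given $x$. By (A.2), $\Lambda(q)_u-\Lambda(q)_{u'}=qh$ on the ball. Consider a $(D+1)$-dimensional binary cube with the center of the ball as a vertex. The alternating sum of $qh$ over this cube vanishes for every $q$ of order at most $D$. Taking $q$ to be the indicator of an edge of the cube shows that $h$ is constant on the cube.

These cubes cover the ball, so $h$ equals a constant $c$ there. Hence $\Lambda(q)_u-\Lambda(q)_{u'}=cq$ everywhere, and connectedness proves (ii). □

### A.2 Proof of Theorem 1

The maps $q\mapsto qm$ with $m$ separable solve (4) for every $\theta$. Condition 2 therefore says that a matrix with entries analytic in $\theta$ attains its largest possible rank. It follows that the property in Condition 2 holds outside a closed null set $\mathcal E\subset\Theta$.

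Outside $\mathcal E$, the operator $T_\theta$ is injective on $\Theta$. To see this, suppose $T_\theta\delta=0$, and choose a nonzero linear functional $\lambda$ on $Q$ with $\lambda(1)=0$. Then $\Lambda(q)=\lambda(q)\delta$ solves (4), so $\Lambda(q)=q\Lambda(1)=0$. Thus $\delta=0$.

The map from $\theta$ to its observed law is therefore an immersion outside $\mathcal E$. By (F2), the limiting laws outside the model produce a set of observed laws of dimension less than $\dim\Theta$. Only a null set of arrays can map into it. It remains to exclude competitors in $\Theta$.

Suppose that the arrays with such a competitor have positive measure. By (F1), there is an analytic map $\psi$ on an open ball disjoint from $\mathcal E$ such that $\psi(\theta)\ne\theta$ and both have the same observed law. Differentiation gives

$$T_{\psi(\theta)}\circ d\psi=T_\theta.$$

Hence $d\psi$ is invertible. After shrinking the ball, we may assume $\psi(\theta)\notin\mathcal E$.

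Put $\Lambda(q)=\partial_{j\tau,q}\psi$. Then

$$T_{\psi(\theta)}\Lambda(q)=T_\theta(q1_{j\tau})=q\,T_\theta1_{j\tau}=q\,T_{\psi(\theta)}\Lambda(1).$$

It follows that $\partial_{j\tau,q}\psi=q\,m_{j\tau}(\theta)$, where $m_{j\tau}(\theta)\in\mathcal R$ is separable. Equality of mixed derivatives gives

$$q\,\partial_{l\rho,1}m_{j\tau}=\partial_{j\tau,q}m_{l\rho}.$$

The right side does not depend on $z$. Taking $q$ nonconstant, we obtain $\partial_{l\rho,1}m_{j\tau}=0$. Consequently, for small $\xi$,

$$\psi(\theta+\langle\xi\rangle)=\psi(\theta)+\sum_{j,\tau}\xi_{j\tau}\,m_{j\tau}(\theta).$$

At each $(x,z)$, Lemma 1 gives an $x$-admissible $\sigma_{xz}$ with

$$\psi(\theta)(x,z)=\sigma_{xz}\theta(x,z),\qquad \sigma_{xz}1_{j\tau}=m_{j\tau}(\theta).$$

By Lemma 2, every $\sigma_{xz}$ is the identity. Thus $\psi(\theta)=\theta$, a contradiction. □

### A.3 Proof of Theorem 2

Let a competitor use the set $A'$ in (2). There are finitely many such sets, so a limiting law is also a limit with $A'$ fixed. Fix the covariates in $A\cup A'$ at any values, and let $F$ be the resulting product set. On $F$, both models restrict to

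$$\Theta_F=\Bigl\{\textstyle\sum_jf_j(u_j,z)+g(u,x):\ f_j(\tau,\cdot)\text{ has order at most }d\Bigr\}.\tag{A.3}$$

At least $\sum_jb(n_j,d)$ covariates remain free, so Lemma 3 applies with $D=d$ and $\theta^0=0$. Let $Q$ consist of the functions of order at most $d$ on $F$. Every solution $\Lambda:Q\to\Theta_F$ of the limiting version of (4) has the form $q(z)m_x$.

For any $\delta\in\Theta_F$, the difference $\delta(x,z)-\delta(x,z')$ is separable and free of $x$. Taking $q$ nonconstant shows that $m_x$ has both properties. The limiting system thus has the largest possible rank, and so does the system at $ts$ for large $t$. This verifies Condition 2.

By Theorem 1, almost every member of $\Theta_F$ is identifiable. Restriction from the arrays (2) with the given $A$ to $\Theta_F$ is a linear surjection, so the exceptional set has a null preimage. A finite union over $A'$ and $F$ proves the first assertion.

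For the converse, let $X$ have $m\ge2$ values and $V_1$ have $k$ values, so that $N=k^m$. The model has dimension at least $(N-1)\sum_{i\le d}\binom Ki$. The space of observed laws has dimension $m(k-1)2^K$. By the inequality of arithmetic and geometric means,

$$\frac{N-1}{m(k-1)}=\frac{1+k+\dots+k^{m-1}}{m}\ge k^{(m-1)/2}\ge N^{1/4}>1.$$

If $K\le d$ or $2^K<N^{1/4}$, the model therefore has the larger dimension. The analytic map to the observed law has locally constant rank outside a null set, and its fibers there have positive dimension. □

### A.4 Proof of Theorem 3

Put $D=3Nd$. Unlike in A.2, the competitor need not be generic, so we transfer the rank property to it from the true array.

*Reduction to a cube.* Let $\theta^0$ use the set $A$, and let a competitor use $A'$. Restrict each covariate in $\bigcup_jB_j\setminus(A\cup A')$ to two values and fix all other covariates. Take these values from fixed countable dense subsets of the supports. For each $A'$, this gives countably many cubes $F$, whose vertices are dense.

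By continuity, it suffices to show that on each cube, (5) has no competitor in the space $\Theta_F$ of (A.3) for almost every $(\alpha,\beta)$. Delete $A\cup A'$ from the sets $B_j$ and absorb the terms of the fixed covariates into $\alpha$. This change of parameters is a linear surjection. We now have $|B_j|\ge b(n_j,D)>Nd$.

On the cube, the array $s$ of Lemma 3 is a combination of intercepts and main effects. By Lemma 3(i) and analyticity, $T_\theta$ is injective on arrays of order at most $D$, outside a closed null set of $(\alpha,\beta)$.

Suppose that the conclusion fails. By (F1), there is an open ball $O$ of parameters on which this injectivity holds and on which an analytic competitor $\theta'\in\Theta_F$, $\theta'\ne\theta$, exists.

Let $M(x,z):\mathcal R\to\mathcal R$ be the derivative of $\theta'(x,z)$ with respect to $\alpha$. It is a square matrix of size $N-1$, with entries of order at most $d$ in $z$. Differentiating the equality of observed laws, separately at each $(x,z)$, gives

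$$T_\theta\delta=T_{\theta'}(M\delta)\qquad\text{for every array }\delta.\tag{A.4}$$

Shrink $O$ so that each $\det M(x,z)$ vanishes either everywhere or nowhere on $O$. In Steps 1–3, fix $x$ and put $S=\{z\in F:\det M(x,z)\ne0\}$.

*Step 1: a derivative identity on $S$.* Let $q$ be an affine function of $z_{B_j}$, and put

$$\eta=\partial_{j\tau,q}\theta'-q\,\partial_{j\tau,1}\theta'.$$

Then $\eta$ has order at most $d+1$, and $T_{\theta'}\eta=T_\theta(q1_{j\tau})-qT_\theta1_{j\tau}=0$. The array $\delta=\operatorname{adj}(M)\eta$ has order at most $(N-1)d+1\le D$. By (A.4),

$$T_\theta\delta=(\det M)\,T_{\theta'}\eta=0.$$

Thus $\delta=0$, and $(\det M)\eta=M\delta=0$. Therefore, throughout $O$,

$$\partial_{j\tau,q}\theta'(x,z)=q(z)\,\partial_{j\tau,1}\theta'(x,z)\qquad(z\in S).\tag{A.5}$$

*Step 2: on $S$, the competitor permutes the true array.* Fix $z\in S$ and $j$. For each $i\in B_j$, choose any $\tau_i\in\mathcal U_j$ and put $q_i(z')=\mathbf 1\{z'_i=z_i\}$. The function

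$$h=\Bigl(\prod_{i\in B_j}\partial_{j\tau_i,q_i}\Bigr)\theta'(x,\cdot)$$

has order at most $d$. Since derivatives commute, (A.5) gives

$$h(z')=\Bigl(\prod_{i\in B_j}q_i(z')\Bigr)\Bigl(\prod_{i\in B_j}\partial_{j\tau_i,1}\Bigr)\theta'(x,z')\qquad(z'\in S).$$

Consider the subcube through $z$ on which only the covariates in $B_j$ vary. There, $(\det M)h$ vanishes except possibly at $z$. Its order is at most $Nd<|B_j|$, so its alternating sum over the subcube is zero. Hence $h(z)=0$.

All derivatives of $\theta'(x,z)$ of order $|B_j|$ in the directions $1_{j\tau}$ thus vanish on $O$. This holds for every $j$. When $\alpha$ is replaced by $\alpha+\langle\xi\rangle$, the vector $\theta'(x,z)$ is therefore locally a polynomial in $\xi$.

By Lemma 1, at each point of $O$ we have

$$\theta'(x,z)=\sigma_{xz}\,\theta(x,z)\tag{A.6}$$

for some $x$-admissible $\sigma_{xz}$. There are finitely many permutations and both sides are analytic, so one permutation works throughout $O$. In particular, $M(x,z)=\sigma_{xz}$ and $\det M(x,z)=\pm1$.

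*Step 3: $S=F$.* By Step 2, the indicator of $F\setminus S$ is $1-(\det M)^2$, which has order at most $2(N-1)d$. Suppose that $F\setminus S$ is nonempty. Fix a point of $O$, and let $r\le N-2$ be the largest rank of $M(x,z)$ on $F\setminus S$, attained at $z^*$.

Choose an $r\times(r+1)$ submatrix that has rank $r$ at $z^*$. Its signed $r\times r$ minors, padded with zeros, form a vector $\kappa(z)$ of order at most $rd$ with $\kappa(z^*)\ne0$. For $r=0$, take any nonzero constant vector. All minors of size $r+1$ vanish on $F\setminus S$, so $M\kappa=0$ there.

The array $\delta=\{1-(\det M)^2\}\kappa$, extended by zero to the other treatments, is nonzero and has order at most $D$. It satisfies $M\delta=0$ everywhere. By (A.4), $T_\theta\delta=0$, which contradicts injectivity.

*Step 4: the labels.* Equation (A.6) now holds for all $(x,z)$. Differentiating it shows that the array $q(z)\sigma_{xz}1_{j\tau}$ lies in $\Theta_F$ for every affine function $q$ of $z_{B_j}$.

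Given $z$, choose $q$ and $z'$ with $q(z)=1$ and $q(z')=0$. Subtracting the values of this array at $z$ and $z'$ shows that $\sigma_{xz}1_{j\tau}$ is separable and free of $x$. By Lemma 2, every $\sigma_{xz}$ is the identity. Hence $\theta'=\theta$, a contradiction. □

### A.5 Proof of Theorem 4

Fix $z^0$. Write the true weights as $w_u(z)=p(u\mid z^0)e^{h_u(z)}$, where $h_u$ is additive and $h_u(z^0)=0$. Put $P_{xy}=\sum_{u\in C(x,y)}w_u$, and use primes for a competitor. For each $x$,

$$P_{xy_0}P'_{xy_1}=P'_{xy_0}P_{xy_1}.\tag{A.7}$$

Expanding gives a relation $\sum_{k=1}^8c_ke^{H_k}=0$, where $c\ne0$ and each $H_k$ is additive with $H_k(z^0)=0$.

*Step 1: making the relation hold term by term.* This step is close to arguments of Gordon and Schulman (2021) and Lovitz and Petrov (2023). For a set $B$ of covariates, let $R(B)\subset\mathbb R^8$ be the space of linear relations among the $e^{H_k}$ that hold when the covariates outside $B$ equal $z^0$. It contains $c$, shrinks as $B$ grows, and has dimension seven for $B=\emptyset$. Hence there is a $B$ with $|B|\le6$ such that $R(B\cup\{i\})=R(B)$ for every $i$.

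Let $H_{ki}$ be the component of $H_k$ in $z_i$ that vanishes at $z_i^0$. For $i\notin B$, the space $R(B)$ is stable under coordinatewise multiplication by the vectors $(e^{H_{ki}(z_i)})_k$. Group the indices $k$ by the restriction of $H_k$ to $\{z_B=z^0_B\}$. The algebra generated by those vectors contains the indicator of each group. Since $R(B)\subset R(\emptyset)$, the coefficients $c_k$ sum to zero within each group.

Doing this for both treatments, we find twelve covariates such that both identities (A.7) hold term by term once these covariates are fixed at $z^0$. From now on, treat all sums as formal sums of exponentials in the remaining covariates. They form an integral domain, because exponents can be totally ordered compatibly with addition.

*Step 2: matching the cell sums.* By Condition 7, choose $x$ whose logit is not additive in the remaining covariates. Dividing each factor in (A.7) by its lowest term gives

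$$(1+G_0)(1+G'_1)=(1+G'_0)(1+G_1).$$

Each $G$ is either zero or a single term with positive coefficient and positive exponent.

If the common product has more than two terms, then $G_0G'_1$ and $G'_0G_1$ both equal its highest term. Otherwise both vanish. In either case, $G_0G'_1=G'_0G_1$ and $G_0+G'_1=G'_0+G_1$. It follows that

$$(G_0-G'_0)(G_0-G_1)=0.$$

If $G_0=G_1$, the logit would be additive. Thus $G'_0=G_0$ and $G'_1=G_1$. After dividing all $w'_u$ by one common term, we have $P'_{xy}=P_{xy}$ for this $x$. The total sums then agree, so (A.7) gives the same equalities for the other treatment.

*Step 3: matching the types.* Index the types by $(Y_{x_0},Y_{x_1})$. Equality of the cell sums gives

$$\Delta:=w'_{00}-w_{00}=w'_{11}-w_{11}=w_{01}-w'_{01}=w_{10}-w'_{10}.$$

If $\Delta$ has one term, every $w_u$ is a multiple of it, and both logits are constant. If $\Delta$ has two terms, its negative and positive parts give $w_{00}=w_{11}$ and $w_{01}=w_{10}$, so both logits vanish. Both cases contradict Condition 7. Hence $\Delta=0$, and $p'(u\mid z^0)=p(u\mid z^0)$. Since $z^0$ was arbitrary, the two laws agree. □

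## B ESTIMATION

Let $\Theta$ satisfy Conditions 1 and 2, or let it be model (2) with $A$ specified under Conditions 3 and 4. Given $n$ independent and identically distributed observations, maximize

$$\sum_{i=1}^n\log\sum_{u\in C(x_i,v_i)}p(u\mid x_i,z_i)$$

over the closure of the model.

**Proposition 1.** *For almost every $\theta\in\Theta$, this estimator is consistent and asymptotically normal at rate $\sqrt n$. The same holds for the plug-in estimators of the PCs.*

*Proof.* The conditional Kullback–Leibler divergence from the empirical observed law to the fitted law is at most its divergence to the true law, which tends to zero. Thus the fitted observed law converges to the true one.

The closure of the model is compact. By Theorem 1 or 2, it contains only one law with the true observed law, so the estimator is consistent. Positive laws in the closure belong to the model, because $\Theta$ is closed. The estimator therefore eventually lies in $\Theta$.

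The Fisher information in the direction $\delta$ is $E[(T_\theta\delta)^2]$. It is positive for $\delta\ne0$ by the injectivity proved in A.2, applied on each set $F$ in the case of Theorem 2. Asymptotic normality follows from Theorem 5.39 of van der Vaart (1998), which covers consistent maximum likelihood estimators in smooth models with nonsingular information. The PCs are smooth functions of $\theta$ and $p(x,z)$, so the delta method completes the proof. □
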